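# Limits on Linear Inversion of an ISTA Block via a Kraft Inequality for Orthogonal Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

White-box masked autoencoders sparsify tokens with a rectified ISTA block and assign one linear layer of the decoder to undo it. We determine how much this pair must lose on the token model behind the architecture: an equal mixture of isotropic Gaussians on $K$ orthogonal $p$-dimensional subspaces spanning $\mathbb R^d$. Suppose the block leaves $s$ coordinates active on average. Then, for every dictionary and every affine decoder, the relative squared error of the Jacobian along the subspaces is at least $2^{-2s/p}$. This is Shannon's Gaussian distortion–rate formula, with active coordinates in place of bits. The mean-squared error obeys the same bound up to a factor $O((1+s/p)^2\log(eK))$. Dictionaries built from Haar trees, with small thresholds, approach $2^{-2s/p}$ in both errors whenever $2s/p\in\{1,\dots,K\}$ and $2^{2s/p}$ divides $p$.

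For a ReLU layer of width $m$ with nonnegative thresholds, put $g=2Ks/m$. Arbitrarily accurate affine inversion requires $1-d/m\ge 2^{-g}$, whereas exact inversion requires $1-d/m\ge 1/(g+1)$. Both conditions are sharp for every positive integer $g$ in suitable dimensions.

## 1 Introduction

A representation used for autoencoding should be parsimonious, and it should retain its input. In a white-box network these two demands fall on explicit operators, so one can ask how far they are compatible. We study this question for the sparsifying operator and its intended inverse. Appendix A discusses further related work.

**White-box autoencoders.** The CRATE encoder (Yu et al., 2023) alternates two operators. An attention operator, MSSA, is meant to compress tokens towards a union of subspaces. An ISTA step then sparsifies them. Pai et al. (2024) obtain the masked autoencoder CRATE-MAE by mirroring both steps. They picture the ISTA step as a rotation towards the coordinate axes, and so use a linear layer as its partial inverse. Their theorem concerns the compression step, as do the later analyses of Hu et al. (2024) and Wang et al. (2025). To our knowledge, the accuracy of the linear inverse has not been quantified.

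**Rectified codes for signed data.** The ISTA block ends in a ReLU, while the token model is symmetric under a change of sign. The familiar remedy spends two neurons on each signed direction (Zhu et al., 2025), but a square dictionary has no room for this. However, each token lies in only one subspace. A neuron can therefore serve several subspaces, at the price of firing more often. We compute the best exchange rate between this price and the reconstruction error.

**Our contributions.** We work with Gaussian tokens on orthogonal subspaces and with affine decoders.

- We prove a Kraft inequality for a ReLU layer. For a square ISTA block it bounds the Jacobian error below by $2^{-2s/p}$. It gives the same bound for the mean-squared error, up to a factor $O((1+s/p)^2\log(eK))$.
- We prove a bound with three times this exponent when the block is preceded by symmetric noise and any odd map, including any stack of MSSA operators.
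- We construct dictionaries that approach the Jacobian bound, under a divisibility condition.
- We show that, for nonnegative thresholds, exact inversion and well-conditioned inversion obey a reciprocal law in place of the exponential one.

## 2 Approach

### 2.1 Setup and Notation

Let $d=Kp$, and let $[U_1,\dots,U_K]$ be an orthogonal matrix with blocks $U_k\in\mathbb R^{d\times p}$. A token is
$$z=U_k\alpha,\qquad k\sim\mathrm{Unif}[K],\quad \alpha\sim\mathcal N(0,I_p)\ \text{independent of }k. \tag{1}$$
Up to scale, this is the noiseless version of the model analyzed by Pai et al. We write $z_k$ for a token from subspace $k$.

An *encoder* maps $z$, possibly at random, to a code $h\in\mathbb R^m$. The decoder is always an arbitrary affine map $\hat z=Eh+c$. A *ReLU encoder* has the form
$$h=\mathrm{ReLU}(Wz-b),\qquad W\in\mathbb R^{m\times d},\quad b\in\mathbb R^m .$$
We write $w_j^\top$ for the rows of $W$ and set $w_{jk}=U_k^\top w_j$. The ISTA block with dictionary $D\in\mathbb R^{d\times d}$, step size $\eta>0$ and penalty $\lambda\ge0$ is the case
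$$m=d,\qquad W=I-\eta D^\top D+\eta D^\top,\qquad b=\eta\lambda\mathbf 1. \tag{2}$$

### 2.2 Desiderata: Sparsity and Invertibility

We measure sparsity by $s=\mathbb E\|h\|_0$ and invertibility by
$$\mathcal D=\frac1p\,\mathbb E\|\hat z-z\|^2,\qquad \mathcal D_\nabla=\frac1p\,\mathbb E\Big\|\frac{\partial(\hat z-z)}{\partial\alpha}\Big\|_F^2 .$$
The second quantity is used only for ReLU encoders. It is the error with which small displacements within a subspace are reproduced. Both quantities equal $1$ for the zero decoder.

Let $q_{jk}=\Pr[h_j(z_k)\neq0]$. Define the *load* of neuron $j$ and the mean load by
$$g_j=2\sum_{k=1}^Kq_{jk},\qquad g=\frac1m\sum_{j=1}^m g_j=\frac{2Ks}{m}.$$
For a ReLU neuron with zero threshold, $g_j$ is the number of subspaces that it reads. For a square layer, $g=2s/p$.

An encoder is *balanced* if $q_{jk}\le\frac12$ for all $j,k$. A ReLU encoder with $b\ge0$ is balanced, because its linear part has a symmetric distribution on each subspace.

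The same reasoning allows context. Place $z$ in a matrix of noisy, possibly correlated tokens whose law, given the subspace labels, is invariant under a global sign change. Apply any odd map to this matrix, and then apply (2) to the column of $z$. This gives a balanced randomized encoder. The residual MSSA operator is odd, since its values are linear and its attention scores are quadratic. Layer normalization without a shift is also odd. Hence a full CRATE encoder layer without shifts is balanced.

### 2.3 Unifying Sparsity and Rate

**Theorem 1** (Special case of Theorem 5 in Appendix A.1). *In model (1), every ISTA block and every affine decoder satisfy*
$$\mathcal D_\nabla\ge 2^{-2s/p},\qquad \mathcal D\ge\frac{2^{-2s/p}}{7000\,(1+2s/p)^2\ln(eK)} .$$
*Every balanced encoder of width $d$ satisfies $\mathcal D\ge e^{-3}\,2^{-6s/p}$.*

In particular, an ISTA block with $\mathcal D\le\varepsilon\le\frac14$ must have
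$$s\ge\frac p2\log_2\frac1\varepsilon-O\Big(p\log\log\frac K\varepsilon\Big).$$
The leading term is the number of bits needed to describe $\mathcal N(0,I_p)$ with relative error $\varepsilon$ (Cover & Thomas, 2006). Shannon's theorem does not imply the bound, since an active coordinate carries a real number. Indeed, the signed code $[U_1,\dots,U_K]^\top z$ is lossless with $s=p$.

The proof draws one token from each subspace. A balanced neuron is silent on all of them with probability at least $2^{-g_j}$. The decoder columns of the remaining neurons must account for all $d$ tangent directions. For $b\ge 0$, this gives the Kraft inequality
$$\sum_{j=1}^m2^{-g_j}\le m-d+d\,\mathcal D_\nabla .$$

The mean-squared error is harder to bound. The silent set depends on the tokens, so the missing directions could be nearly orthogonal to them. We control this effect through the entropy of the silent set.

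### 2.4 Constructing an Optimally Invertible Sparsifying Layer

Let $x_0$ be a coordinate of one subspace, and let $x_1,x_2$ be coordinates of another. For small $\delta>0$, use the four neurons
$$h=\mathrm{ReLU}(x_0+\delta x_1,\ x_0-\delta x_1,\ -x_0+\delta x_2,\ -x_0-\delta x_2).$$
Decode by
$$\hat x_0=\frac{h_1+h_2-h_3-h_4}{2},\qquad \hat x_1=\frac{h_1-h_2}{\delta},\qquad \hat x_2=\frac{h_3-h_4}{\delta}.$$
This is exact on the first subspace. On the second, the only error is $\hat x_0=\delta(|x_1|-|x_2|)/2$. Four neurons of load $2$ thus carry three signed coordinates to any accuracy. Iterating along a binary tree, $2^g$ neurons of load $g$ carry $2^g-1$ coordinates.

We say that an integer $n\ge2$ *fits* the width $m$ if $m(1-1/n)\le d$ and $m/n$ is an integer that is either divisible by $K$ or at least $p$. For $m=d$, every divisor $n\ge 2$ of $p$ fits. Put
$$\Delta=1-\frac md\,(1-2^{-g}). \tag{3}$$

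**Theorem 2.** *In model (1), let $g\in\{1,\dots,K\}$, and suppose that $2^g$ fits $m$. For every $\delta\in(0,1]$ there are a ReLU encoder, with width $m$, load $g$ and $b=0$, and a linear decoder such that*
$$\max\{\mathcal D,\mathcal D_\nabla\}\le\Delta+\delta^2 .$$
*If $m=d$, then for every $\eta>0$ and all sufficiently small $\lambda\ge0$, some ISTA block with $s\le gp/2$ and some linear decoder achieve $\max\{\mathcal D,\mathcal D_\nabla\}\le2^{-g}+2\delta^2$.*

### 2.5 Exact and Well-Conditioned Inversion

For $g\ge2$, the tree decoder diverges as $\delta\to0$. The next result shows that exact inversion and bounded weights each force a much worse exchange rate. Here $\|\cdot\|$ denotes the operator norm.

**Theorem 3.** *In model (1), consider ReLU encoders with $b\ge0$ and affine decoders.*

*(a) If $\mathcal D=0$, then $1-d/m\ge1/(g+1)$. Equality is attained whenever $g\in[K]$ divides $p$.*

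*(b) If $m=d$ and $\|E\|\,\|W\|\le\chi$, then*
$$\mathcal D\ge\min\Big\{\frac18,\ \frac1{8\pi\chi^2g}\Big\}.$$
*If $g\in[K]$ and $g+1$ is a power of two that fits $d$, then $\mathcal D=1/(g+1)$ is attained with $\chi=2$.*

## 3 Evaluation of the Bounds

We report no experiments. The table lists optimal values in model (1), for ReLU encoders with $b\ge0$ and load at most $g\le K$, and for affine decoders. Each entry is a lower bound in all dimensions, and is sharp under the condition in the last column.

| Load $g$ | 1 | 2 | 3 | 4 | 6 | Sharp when |
|---|---|---|---|---|---|---|
| $\inf\mathcal D_\nabla$ at $m=d$ | 1/2 | 1/4 | 1/8 | 1/16 | 1/64 | $2^g$ divides $p$ |
| Least $m/d$ with $\inf\mathcal D=0$ | 2 | 4/3 | 8/7 | 16/15 | 64/63 | $2^g-1$ divides $p$ |
| Least $m/d$ with $\mathcal D=0$ | 2 | 3/2 | 4/3 | 5/4 | 7/6 | $g$ divides $p$ |

The column $g=1$ is the usual code with two neurons per direction.

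CRATE-MAE-Base has $K=12$ and $p=64$, so the first row is sharp for its dimensions. A token aligned with one coordinate block would have $64$ nonzero entries. At this sparsity, the infimum of $\mathcal D_\nabla$ over all ISTA blocks and affine decoders is exactly $1/4$. Each halving of this error, down to $1/64$, costs $32$ more active coordinates.

## 4 Conclusion

On Gaussian tokens in orthogonal subspaces, a Kraft inequality limits how well an affine map can invert an ISTA block. Under a divisibility condition, Haar trees approach the limit. Well-conditioned weights cannot reach its exponential rate.

The results do not bound the error of a trained deep autoencoder. Its later layers receive asymmetric inputs, and its decoder is nonlinear. We leave open whether the factor $(1+2s/p)^2\ln(eK)$ in Theorem 1 can be removed, and whether general balanced encoders can beat the exponent $2s/p$.

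## A Other Related Work

**Limits of shallow autoencoders.** The closest sharp results we know are those of Shevchenko et al. (2022). They determine the optimal risk of two-layer autoencoders on a Gaussian source, for odd activations and with no sparsity budget. Bamberger et al. (2023) and O'Neill et al. (2025) show that shallow networks fail to recover sparse vectors from undersampled measurements. Our encoder sees the whole token, so that obstruction is absent.

**Sparse autoencoders.** Zhu et al. (2025) identify the loss of signs as a limitation of rectified codes. Mencattini et al. (2026) treat the number of active latents as a rate. Dalili & Mahdavi (2026) bound the dictionary size when the sparsity is below the dimension of a feature subspace. Our bounds remain nontrivial far above that dimension. Overcomplete ISTA blocks have been used in practice, for example by Bai & Ma (2024).

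**Origins of the techniques.** The silent-set argument adapts the probabilistic proofs of Kraft's inequality and of the covering lemma of Hansel (1964). Lemma 10 is a form of the rate–distortion converse for sparse approximation (Fletcher et al., 2006; Jeong & Kim, 2009), with side information added. The gap between exact and approximate inversion resembles the gap between rank and border rank (Bini et al., 1979). Le et al. (2023) study unattained optima for ReLU networks with sparse weights.

### A.1 Companion to Section 2.3

We allow any width. We also allow negative thresholds, provided that the mean fraction of active neurons is at most $\frac12-\frac1K$.

**Assumption 4.** The encoder is a ReLU encoder, and either $b\ge0$ or $g\le K-2$.

**Theorem 5.** *In model (1), let the decoder be affine, and let $\Delta$ be given by (3).*

*(a) Under Assumption 4, $\mathcal D_\nabla\ge\Delta$.*

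*(b) Under Assumption 4, if $m=d$, then*
$$\mathcal D\ge\frac{2^{-g}}{7000\,(1+g)^2\ln(eK)}.$$

*(c) Suppose the encoder is balanced or satisfies Assumption 4. If $\Delta>0$, then $\mathcal D\ge e^{-1}\Delta\,4^{-m/(d\Delta)}$. If $m=d$, then $\mathcal D\ge e^{-3}8^{-g}$.*

Three remarks on the scope of the theorem precede its proof.

**Remark 6.** For balanced encoders, part (c) also limits distributional inversion on each subspace. Any coupling of $\hat z_k$ with a fresh copy of $z_k$ defines a randomized encoder with the same $q_{jk}$. The bounds therefore hold with $\mathcal D$ replaced by $d^{-1}\sum_kW_2^2(\mathrm{law}\,\hat z_k,\mathrm{law}\,z_k)$, where $W_2$ is the Wasserstein distance.

**Remark 7.** Suppose $U=[U_1,\dots,U_K]$ is only invertible. Then the bounds hold after multiplication by $\sigma_{\min}(U)^2$. To see this, apply the theorem to $U^{-1}z$ and $U^{-1}\hat z$.

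**Remark 8.** Nonnegativity cannot replace balance. Store $\alpha-(\min_i\alpha_i)\mathbf 1$ in the $k$th block of $h$, and decode by centering each block. This nonnegative code has $m=d$, $s=p-1$ and $\mathcal D=1/p$. Its neurons fire with probability $1-1/p$ on their own subspace.

*Proof of Theorem 5.* Entropies are measured in nats. We write $\varphi$, $\Phi$ and $Q=1-\Phi$ for the standard normal density, distribution function and tail. We use the standard bounds
$$\frac{\varphi(t)}{1+t}\le Q(t)\le\frac12e^{-t^2/2},\qquad t\ge0. \tag{4}$$

**The silent set.** Encode independent tokens $z_k=U_k\alpha_k$, $k\in[K]$, using independent encoder randomness. Then $d\mathcal D=\sum_k\mathbb E\|\hat z_k-z_k\|^2$, and likewise for $\mathcal D_\nabla$. Let
$$S=\{j:\ h_j(z_k)=0\text{ for all }k\}.$$
Under Assumption 4, put $J=\{j:b_j\ge0\}$. For any other balanced encoder, put $J=[m]$. In both cases $q_{jk}\le\frac12$ for $j\in J$.

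Convexity gives $1-q\ge4^{-q}$ on $[0,\frac12]$. Hence
$$\Pr[j\in S]=\prod_k(1-q_{jk})\ge2^{-g_j},\qquad j\in J. \tag{5}$$
Lemma 9 with $a=0$ now gives $\mathbb E|S|\ge m2^{-g}$. Equivalently,
$$d-m+\mathbb E|S|\ge d\Delta. \tag{6}$$

For $A\subseteq[m]$, let $P_A$ be the orthogonal projector onto the complement of the span of the columns of $E$ indexed outside $A$. Its rank is at least $d-m+|A|$.

**Part (a).** Almost surely, row $j$ of $\partial h(z_k)/\partial\alpha_k$ vanishes for every $j\in S$ and every $k$. Thus $P_S\,\partial\hat z_k/\partial\alpha_k=0$, and
$$d\mathcal D_\nabla\ge\mathbb E\sum_k\|P_SU_k\|_F^2=\mathbb E\operatorname{rank}P_S\ge d\Delta .$$

**Part (c).** Apply Lemma 10 with $\theta=1$ and $T=S$. The first bound follows from (6) and $H(S)\le m\ln2$.

Now let $m=d$, and put $\kappa=\mathbb E|S|/d\ge2^{-g}$. Subadditivity and concavity of entropy give $H(S)\le d\kappa\ln(e/\kappa)$. Lemma 10 yields
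$$\mathcal D\ge\kappa e^{-1}(\kappa/e)^2\ge e^{-3}8^{-g}.$$

**Part (b): revealing a noisy copy.** The entropy of $S$ cost a factor of order $\kappa^2$ above. To avoid this loss, we reveal enough about the tokens to make silence predictable. Put
$$C=\sqrt{5\ln(eK)},\qquad\theta=\frac1{4C(1+g)} .$$
Write $\alpha_k=\sqrt{1-\theta^2}\,Y_k+\theta Y_k'$ with independent standard Gaussian vectors, and let $Y=(Y_1,\dots,Y_K)$. For $j\in J$, define
$$\pi_{jk}=\Pr[h_j(z_k)=0\mid Y],\qquad \pi_j=\prod_k\pi_{jk}=\Pr[j\in S\mid Y].$$
We will apply Lemma 10 to
$$T=\{j\in S\cap J:\ \pi_j\ge\tfrac12\}.$$
Given $Y$, membership of $j$ in $T$ is random only if $\pi_j\ge\frac12$. Also $\Pr[j\in T]\ge\frac12\Pr[\pi_j\ge\frac12]$. Therefore
$$H(T\mid Y)\le\ln2\sum_{j\in J}\Pr[\pi_j\ge\tfrac12]\le2\ln2\cdot\mathbb E|T|. \tag{7}$$

**Part (b): the set $T$ is large.** Fix $j\in J$. Put $t_{jk}=b_j/\|w_{jk}\|$, with $t_{jk}=\infty$ if $w_{jk}=0$. Then $q_{jk}=Q(t_{jk})$.

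When $t_{jk}$ is finite, $\pi_{jk}=\Phi(u)$ with $u=(t_{jk}-\sqrt{1-\theta^2}\,y)/\theta$ and $y$ standard normal. Gaussian convolution gives $\mathbb E\varphi(u)=\theta\varphi(t_{jk})$. By (4),
$$\mathbb E[\pi_{jk}(1-\pi_{jk})]\le\mathbb EQ(|u|)\le\frac\theta2e^{-t_{jk}^2/2}.$$
When $t_{jk}=\infty$, the left side is zero.

The variables $\pi_{j1},\dots,\pi_{jK}$ are independent and have means at least $\frac12$. Since $1-\pi_j\le\sum_k(1-\pi_{jk})$, we obtain
$$\mathbb E[\pi_j(1-\pi_j)]\le\theta\,\Gamma_j\,\mathbb E\pi_j,\qquad\text{where }\Gamma_j=\sum_ke^{-t_{jk}^2/2}.$$
The terms with $t_{jk}>\sqrt{2\ln K}$ contribute at most $1$ to $\Gamma_j$. Applying (4) to the other terms gives
$$\Gamma_j\le1+\sqrt{\pi/2}\,\big(1+\sqrt{2\ln K}\big)\,g_j\le C(1+g_j).$$

We have $\mathbf 1\{\pi_j<\frac12\}\le2(1-\pi_j)$. Together with (5), this shows that
$$\Pr[j\in T]\ge\big(\mathbb E\pi_j-2\,\mathbb E[\pi_j(1-\pi_j)]\big)_+\ge2^{-g_j}\Big(1-\frac{1+g_j}{2(1+g)}\Big)_+ .$$
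Lemma 9 with $a=1/(2+2g)$ gives $\mathbb E|T|\ge d\,2^{-g}/2$.

**Part (b): conclusion.** By Lemma 10 and (7),
$$\mathcal D\ge\frac{\theta^2\,\mathbb E|T|}{16e\,d}\ge\frac{2^{-g}}{2560e\,(1+g)^2\ln(eK)} .$$
Finally, $2560e<7000$. ∎

#### A.1.1 Key Auxiliary Lemmas

Both lemmas use the notation of the preceding proof.

**Lemma 9.** *Let $0\le a<1/(1+g)$ and $F(u)=2^{-u}(1-a(1+u))_+$. Then $\sum_{j\in J}F(g_j)\ge mF(g)$.*

*Proof.* The function $F$ is convex, being a product of nonnegative, nonincreasing convex functions. It is differentiable at $g$, with $F'(g)\le-F(g)\ln2$. Its tangent $\ell$ at $g$ therefore lies below $F$ and is nonpositive on $[g+1/\ln2,\infty)$.

If $j\notin J$, then $b_j<0$, so $q_{jk}\ge\frac12$ for all $k$. Assumption 4 then gives $g_j\ge K\ge g+2$, and hence $\ell(g_j)\le0$. It follows that
$$\sum_{j\in J}F(g_j)\ge\sum_{j=1}^m\ell(g_j)=mF(g).\qquad∎$$

**Lemma 10.** *Let $\theta\in(0,1]$, and write $\alpha_k=\sqrt{1-\theta^2}\,Y_k+\theta Y_k'$ as above. Let $T\subseteq S$ be a random set with $r=d-m+\mathbb E|T|>0$. Then*
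$$d\mathcal D\ge\theta^2r\exp\Big(-1-\frac{2H(T\mid Y)}r\Big).$$

*Proof.* Since $T\subseteq S$, we have $P_T\hat z_k=P_Tc$ for every $k$. Let $\xi_1,\dots,\xi_K$ be uniform signs, independent of each other and of everything else. Put $V=\sum_k\xi_k(z_k-c)$. Then
$$\mathbb E\|P_TV\|^2=\sum_k\mathbb E\|P_T(z_k-\hat z_k)\|^2\le d\mathcal D .$$

Given $(Y,\xi)$, the vector $V$ is Gaussian with covariance $\theta^2I_d$. Whatever its mean, each fixed $A\subseteq[m]$ and each $\beta>0$ satisfy
$$\mathbb E\big[e^{-\beta\|P_AV\|^2/(2\theta^2)}\mid Y,\xi\big]\le(1+\beta)^{-\operatorname{rank}(P_A)/2}\le(1+\beta)^{-(d-m+|A|)/2}.$$
Put $\nu_Y(A)=\Pr[T=A\mid Y]$. Summing with these weights gives
$$\mathbb E\sum_A\nu_Y(A)\,(1+\beta)^{(d-m+|A|)/2}\,e^{-\beta\|P_AV\|^2/(2\theta^2)}\le1 .$$
Keep only the term $A=T$, take logarithms, and apply Jensen's inequality:
$$-H(T\mid Y)+\frac r2\ln(1+\beta)-\frac{\beta\,d\mathcal D}{2\theta^2}\le0 .$$
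The choice $\beta=\exp(1+2H(T\mid Y)/r)$ gives $d\mathcal D\ge\theta^2r/\beta$. ∎

### A.2 Companion to Section 2.4

*Proof of Theorem 2.* We use the columns of $[U_1,\dots,U_K]$ as coordinates.

**Assembling gadgets.** A *gadget* is an $n\times(n-1)$ matrix whose columns are divided into $g$ levels, such that the supports of the columns in each level partition the rows. Suppose that $g\le K$ and that $n$ fits $m$. Place $m/n$ copies of the gadget on disjoint sets of neurons. Assign each column its own input coordinate, as follows.

- If $K$ divides $m/n$, send level $l$ of copy $i$ to subspace $i+l\pmod K$. Each subspace receives $m(1-1/n)/K\le p$ columns.
- If $m/n\ge p$, list the first columns of all copies, then the second columns in the same order, and so on. Give consecutive runs of $p$ columns to successive subspaces. Columns of one copy are at least $p$ apart in the list, so they go to different subspaces.

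This defines $W$, with zero columns for the $d-m(1-1/n)$ unassigned coordinates. We decode those coordinates as zero. Each of them contributes $1/d$ to both errors.

In both assignments, a token excites at most one level of each copy. The excited columns have disjoint supports, so the ReLU acts on them separately. With $b=0$, every neuron has load exactly $g$.

**The tree gadget.** Identify the $n=2^g$ rows with the leaves of a complete binary tree. For an internal node $v$ of depth $l(v)\in\{0,\dots,g-1\}$, let $I_v$ be its set of leaves. Let $\psi_v$ equal $+1$ on the left half of $I_v$, $-1$ on the right half, and $0$ elsewhere. These Haar vectors are orthogonal.

Give node $v$ the column $\delta^{l(v)}\psi_v$, the level $l(v)$, and the decoder row $2\delta^{-l(v)}\psi_v^\top/|I_v|$. If $x_v$ is the coordinate assigned to $v$, then the code on this copy is
$$h=\frac12\sum_v\delta^{l(v)}\big(x_v\psi_v+|x_v|\mathbf 1_{I_v}\big).$$
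The inner product $\langle\psi_u,\mathbf 1_{I_v}\rangle$ equals $\pm|I_v|$ if $v$ is strictly below $u$, and is zero otherwise. Therefore
$$\hat x_u-x_u=\sum_{v\text{ strictly below }u}\pm(\delta/2)^{l(v)-l(u)}\,|x_v| .$$

A node $i$ levels above the excited level has at most $2^i$ nonzero terms in this sum. By Cauchy–Schwarz,
$$\sum_u(\hat x_u-x_u)^2\le\sum_{i\ge1}(\delta^2/2)^i\sum_vx_v^2\le\delta^2\sum_vx_v^2 .$$
Likewise, the derivative of the error with respect to an excited $x_v$ has squared norm at most $\sum_{i\ge1}(\delta/2)^{2i}\le\delta^2$. The assigned coordinates thus contribute at most $\delta^2$ to each error. The unassigned coordinates contribute $\Delta$.

**Realization as an ISTA block.** Let $m=d$, and put $\Psi(D)=I-\eta D^\top D+\eta D^\top$. Choose $\mu>1$ with $\eta\mu(\mu-1)=1$, so that $\Psi(\mu I)=0$. The derivative of $\Psi$ at $\mu I$ is
$$X\mapsto-\eta\mu(X+X^\top)+\eta X^\top .$$
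It multiplies symmetric matrices by $\eta(1-2\mu)$ and skew-symmetric matrices by $-\eta$, so it is invertible. By the inverse function theorem, $\Psi(D)=\epsilon W$ has a solution for small $\epsilon>0$.

With $\lambda=0$ and decoder $E/\epsilon$, this block reproduces the construction. A positive $\lambda$ cannot increase $s$. As $\lambda\downarrow0$, both errors tend to their values at $\lambda=0$ by dominated convergence. ∎

### A.3 Companion to Section 2.5

*Proof of Theorem 3.*

**Exact inversion: reduction.** If $\mathcal D=0$, continuity gives $\hat z=z$ on the whole union of subspaces. Setting $z=0$ gives $c=0$. Neurons with $b_j>0$ vanish near the origin. The neurons with $b_j=0$ therefore reconstruct $z$ near the origin, and by homogeneity on the whole union.

Regard these neurons as functions on the union. Among them choose a basis $h_1,\dots,h_n$ of their span, ordered so that $g_1\le\dots\le g_n$. Write $2h_j=\ell_j+|\ell_j|$, where $\ell_j(z)=\langle w_j,z\rangle$. Let
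$$B=\big\{j\le n:\ |\ell_j|\notin\operatorname{span}(|\ell_1|,\dots,|\ell_{j-1}|)\big\}.$$
Taking the even part is a linear map on $\operatorname{span}(h_1,\dots,h_n)$. Its rank is $|B|$, and its kernel contains all linear functions. Hence $|B|\le n-d$.

**Exact inversion: counting.** Let $i\le j\le n$. Then $|\ell_i|$ is a linear combination of the functions $|\ell_a|$ with $a\in B\cap[j]$. Restrict this identity to subspace $k$. If $w_{ik}\ne0$, it must be parallel to some nonzero $w_{ak}$ with $a\in B\cap[j]$. Otherwise $w_{ik}^\perp$ would contain a point at which all these $|\ell_a|$ are differentiable and $|\ell_i|$ is not.

It follows that $h_1,\dots,h_j$ lie in the span of the functions $|\ell_a|$ and $z\mapsto\langle w_{ak},U_k^\top z\rangle$, where $a\in B\cap[j]$ and $w_{ak}\neq0$. Counting dimensions,
$$j\le\sum_{a\in B\cap[j]}(g_a+1)\qquad\text{for every }j\le n .$$
The sequence $(g_j+1)\mathbf 1\{j\in B\}-1$ thus has nonnegative partial sums. Summation by parts against the nonincreasing weights $1/(g_j+1)$ gives $|B|\ge\sum_{j\le n}1/(g_j+1)$. Consequently
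$$d\le n-|B|\le\sum_{j\le n}\frac{g_j}{g_j+1}\le\frac{mg}{g+1}.$$
The last step restores the discarded neurons and uses concavity. This proves the inequality in (a).

**Well-conditioned inversion: setup.** Let $m=d$, and assume $\mathcal D<\frac18$, so that $E$ and $W$ are nonzero. Work in the Hilbert space of functions with norm $\|f\|^2=\sum_k\mathbb Ef(z_k)^2$. The $d$ coordinate functions are orthonormal in this space. Let $\Pi$ project onto their span.

Let $f_j$ be $h_j$ minus its mean on each subspace, and let $P$ project onto the span of the $f_j$. Centering can only reduce the error, and $\operatorname{rank}P\le d$. Hence
$$d\mathcal D\ge d-\operatorname{tr}(\Pi P)\ge\operatorname{tr}\big((I-\Pi)P\big). \tag{8}$$

Apply the Gaussian Poincaré inequality, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$, on each subspace. For every $a\in\mathbb R^d$, it gives
$$\Big\|\sum_ja_jf_j\Big\|^2\le\|W\|^2\sum_{j,k}q_{jk}a_j^2=\frac{\|W\|^2}2\sum_jg_ja_j^2 .$$
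Discard the neurons with $g_j=0$, which vanish. The map $a\mapsto\sum_j a_jf_j\sqrt{2/g_j}/\|W\|$ is then a contraction into the range of $P$. Its product with its adjoint is at most $P$, so (8) gives
$$d\mathcal D\ge\sum_{j:\,g_j>0}\frac{2\|(I-\Pi)f_j\|^2}{\|W\|^2g_j}. \tag{9}$$

The first two normalized Hermite coefficients of $u\mapsto(u-t)_+$, of degrees one and two, are $Q(t)$ and $\varphi(t)/\sqrt2$. By (4), $\varphi(t)^2/2\ge Q(t)^2/\pi$ for $t\ge0$. Summing over subspaces,
$$\|(I-\Pi)f_j\|^2\ge\|\Pi f_j\|^2/\pi. \tag{10}$$

**Well-conditioned inversion: most neurons have a large linear part.** Let $M\in\mathbb R^{d\times d}$ have the coefficients of $\Pi f_j$ as its $j$th row. Projecting the error by $\Pi$ gives $\|I-EM\|_F^2\le d\mathcal D$.

Let $R$ be the set of rows of $M$ with norm below $1/(2\|E\|)$. The projector $P_R$ of Appendix A.1 has rank at least $|R|$ and annihilates the columns of $E$ outside $R$. Therefore
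$$\sqrt{d\mathcal D}\ge\|P_R-P_REM\|_F\ge\sqrt{|R|}-\tfrac12\sqrt{|R|}.$$
Thus $|R|\le4d\mathcal D<d/2$. Every $j\notin R$ has $g_j>0$. By (9), (10) and Cauchy–Schwarz,
$$d\mathcal D\ge\frac1{2\pi\chi^2}\sum_{j\notin R}\frac1{g_j}\ge\frac1{2\pi\chi^2}\cdot\frac{(d/2)^2}{dg}=\frac d{8\pi\chi^2g}.$$
This proves the inequality in (b).

**Matching examples.** Take a matrix $A\in\{\pm1\}^{(g+1)\times g}$ such that $[\mathbf 1,A]$ is invertible. For instance, let column $i$ equal $+1$ in row $i$ and $-1$ elsewhere. This is a gadget with one column per level.

If $x$ has at most one nonzero entry, then $\mathrm{ReLU}(Ax)=\frac12(Ax+\|x\|\mathbf 1)$. The decoder defined by $EA=2I$ and $E\mathbf 1=0$ is therefore exact.

Assemble copies as in Appendix A.2. If $g$ divides $p$, then $g+1$ fits $m=d(g+1)/g$, and no coordinate is unassigned. This gives equality in (a).

If $g+1$ is a power of two, choose $[\mathbf 1,A]$ to be a Hadamard matrix. Then $E=2A^\top/(g+1)$ on each copy, so $\|E\|\,\|W\|=2$. At $m=d$, exactly $d/(g+1)$ coordinates are unassigned. Hence $\mathcal D=1/(g+1)$. ∎
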